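\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S.\arabic{slemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\title{Polynomial-time estimation of multivariate mixture linear regression with many components under Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate mixture linear regression explains $q$ responses by one of $K$ coefficient matrices, selected by a latent label that the responses share. We give an algorithm that learns this model in total variation, with no initial value and no separation condition, in time polynomial in the numbers of predictors, responses and components. The predictors are centered Gaussian and the Gaussian errors have a common covariance. Both covariance matrices may be unknown. The cost, counted in real-number operations, is also polynomial in the inverse accuracy, the inverse of the smallest mixing proportion, and a bound on the signal-to-noise ratio. If any two components are separated by $4\log(10K)$ in a log-determinant measure, the coefficient matrices are recovered in polynomial time as well. The order $\log K$ cannot be lowered in general: at separation $(\log K)/22$, of order $\exp(K^{1/44})$ observations can be necessary. The degree of our polynomial is very large, so the results concern tractability and not practical speed.
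\end{abstract}

\section{Introduction}

Let $Y\in\R^q$ collect $q$ responses and let $X\in\R^p$ be a predictor. In multivariate mixture linear regression, a latent variable $W\in\{1,\dots,K\}$, independent of $X$, selects the coefficients of all the responses at once:
\begin{equation}\label{model}
\Pr(W=k)=\omega_k,\qquad Y\mid(X,W=k)\sim N(\beta_k^TX,\Sigma_y),
\end{equation}
where $\beta_k\in\R^{p\times q}$. We take $X\sim N(0,\Sigma)$ and ask whether \eqref{model} can be estimated in polynomial time when $p$, $q$ and $K$ are all large and no initial value is supplied.

Mixture regressions are usually fitted by the EM algorithm. For one response, its local convergence has been studied by Balakrishnan et al.\ (2017) and Kwon and Caramanis (2020), and under sparsity by Yi and Caramanis (2015) and Zhang et al.\ (2020). Wang, Zhang and Mai (2023) carried the theory over to \eqref{model} and showed that the shared label lets strong responses help weak ones. Their guarantee requires $K=2$, a known $\Sigma_y$, an initial value near the truth, and $q$ at most of the order of the sparsity. They leave open both $K\ge3$ and faster growth of $q$.

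Algorithms that need no initial value have advanced quickly for $q=1$. The dependence on $K$ fell from exponential (Li and Liang, 2018) to subexponential (Chen et al., 2020) and then to quasi-polynomial (Diakonikolas and Kane, 2020). Diakonikolas and Kane (2025) obtained polynomial-time density estimation at bounded signal-to-noise ratio, and Cao et al.\ (2027) removed that restriction. Tuan and Hiep (2026) gave a polynomial-time density estimator for Gaussian location mixtures. For general $q$, one can regard $(X,Y)$ as a mixture of centered Gaussians in $\R^{p+q}$. General methods for Gaussian mixtures take polynomial time when $K$ is fixed (Moitra and Valiant, 2010). Anderson et al.\ (2024) cluster well-separated centered mixtures in time polynomial in the dimension, with a triply exponential dependence on the inverse of the smallest proportion. We know of no earlier algorithm for \eqref{model} with general $q$ whose cost is polynomial in $K$, even for bounded coefficients.

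There are two obstacles to extending the single-response results. Treating one response, or one linear combination, at a time discards most of the signal. If the covariances are identities and $\beta_k-\beta_l=cI_q$ with $c^2$ a large multiple of $(\log K)/q$, the two components are well separated, yet every single combination has a signal-to-noise ratio of only $c$. In addition, the polynomial-time moment methods use the fact that $\sum_k\omega_k\beta_k^{\otimes t}$ has rank at most $K$. With matrix coefficients, the data reveal only the symmetrized form $\sum_k\omega_k(x^T\beta_kv)^t$, whose flattenings can have much higher rank. Anderson et al.\ (2024) identify the same difficulty for centered Gaussian mixtures.

This article makes three contributions. The first and main one is a polynomial-time density estimator for \eqref{model} under Gaussian design (Theorem~\ref{thm:density}). It needs no separation and no knowledge of $\Sigma$ or $\Sigma_y$. Its cost is polynomial in $p$, $q$, $K$, the inverse accuracy, the inverse of the smallest proportion, and a bound on the signal-to-noise ratio. The algorithm works with
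\begin{equation}\label{F}
F(x,v)=\sum_{k=1}^K\omega_k\exp(\ii\,x^T\beta_kv).
\end{equation}
For fixed $x$ this is the Fourier transform of $K$ points in $\R^q$, and for fixed $v$ it is the Fourier transform of $K$ points in $\R^p$. We alternate between the two descriptions and double the frequency in each round. A bias correction of high order keeps the errors from accumulating.

The second contribution is to find the order of separation at which the coefficients become estimable. A log-determinant separation of $4\log(10K)$ suffices for polynomial time (Theorem~\ref{thm:coef}). A separation of $(\log K)/22$ does not suffice for any polynomial sample size, already when $p=q=2$ (Theorem~\ref{thm:lower}).

The third contribution concerns the sparse setting of Wang et al.\ (2023), with identity error covariance, well-conditioned predictors and bounded coefficients. Under the same separation, we recover any number of components from a sample whose size is polynomial in the sparsity and in $K$, and logarithmic in $p$ and $q$ (Corollary~\ref{cor:sparse}).

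Section~\ref{sec:est} describes the algorithm and Section~\ref{sec:theory} gives its guarantee. Section~\ref{sec:coef} treats the coefficients, and Section~\ref{sec:dis} discusses the limitations. All proofs are in the supplement.

\section{Estimation}\label{sec:est}

In this section $\Sigma=I_p$ and $\Sigma_y=I_q$. We call this the standardized model; Section~\ref{s:thm1} reduces the general case to it. We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle x,y\rangle=x^*y$, and $e_j$ for the $j$th coordinate vector.

Since $\E(e^{\ii v^TY}\mid X)=F(X,v)e^{-\|v\|^2/2}$, the data reveal $F$ directly only at short frequencies $v$. The density of $Y\mid X$ depends on $F$ at Gaussian frequencies, for which $\|v\|^2$ is of order $q$. The algorithm reaches these frequencies gradually.

It has one integer tuning parameter $M$, and we set
\[
\ell=10^8,\quad b=32\ell^3,\quad m=30000\,b,\quad \delta=M^{-b},\quad t_*=\frac1{m(b+2)}.
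\]
The numerical values serve only to show that all requirements can be met together.

\subsection{Matrix quadratures}

For points $a_1,\dots,a_K\in\R^d$ with weights $\omega_k$, put
\[
D_j=\diag(a_{1j},\dots,a_{Kj}),\qquad \chi(u)=\big(\sqrt{\omega_k}\,e^{\ii u^Ta_k}\big)_{k\le K},\qquad f(u)=\sum_k\omega_ke^{\ii u^Ta_k}.
\]
Nearby points cannot be told apart, so we do not estimate the $a_k$. We estimate a compression of the $D_j$ to a subspace that nearly contains the vectors $\chi(u)$. The idea comes from Gaussian quadrature (Golub and Welsch, 1969) and the matrix pencil method (Hua and Sarkar, 1990).

A \emph{quadrature} consists of Hermitian matrices $A_1,\dots,A_d$ of order $N\le K$ and a unit vector $z\in\C^N$. The matrices need not commute. It is \emph{$\gamma$-accurate} for $(a_k)$ if some isometry $U:\C^N\to\C^K$ satisfies
\begin{equation}\label{acc}
\max_j\|A_j-U^*D_jU\|\le\gamma,\qquad \|Uz-\chi(0)\|\le\gamma,\qquad \E\|(I-UU^*)\chi(g)\|^2\le\gamma^2,
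\end{equation}
where $g\sim N(0,I_d)$. The \emph{trivial} quadrature has $N=1$, $A_j=0$ and $z=1$. With $\phi_\sigma$ the $N(0,\sigma^2)$ density, define
\[
V(u)=e^{\ii u_dA_d}\cdots e^{\ii u_1A_1},\qquad G_\sigma(y)=\phi_\sigma^{1/2}(y_d-A_d)\cdots\phi_\sigma^{1/2}(y_1-A_1).
\]
For the exact quadrature $A_j=D_j$, $z=\chi(0)$, we have $\langle z,V(u)z\rangle=f(u)$, and $\|G_\sigma(y)z\|^2$ is the density of $\sum_k\omega_kN(a_k,\sigma^2I_d)$.

For every quadrature, $\|G_\sigma(y)z\|^2$ is a probability density, because $\int\phi_\sigma(y_j-A_j)\,dy_j=I$. To sample it, choose an eigenvalue of $A_1$ with probability equal to the squared projection of $z$ on its eigenspace, and add $N(0,\sigma^2)$ noise to obtain $y_1$. Then replace $z$ by the normalized vector $\phi_\sigma^{1/2}(y_1-A_1)z$ and continue with $A_2$.

A \emph{rule} assigns a quadrature $Q(x)$ with $d=q$ to each $x\in\R^p$. It is \emph{valid at scale $t$} if $Q(X)$ is $\delta$-accurate for $(t\beta_k^TX)_k$ with probability at least $1-\delta^\ell$ over $X$.

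\subsection{The algorithm}

Steps A and B turn a table of values of $F$ into a rule. Steps C, D and E use a rule and new data to produce values of $F$ at higher frequencies.

\paragraph{Step A: a quadrature from values of $f$.}
Let $1/\gamma$ be an integer and $J=\gamma^{-13}$. A \emph{$\gamma$-design} in $\R^d$ consists of independent $u_1,\dots,u_J\sim N(0,I_d)$, together with the points $u_{i'}-u_i$ and $u_{i'}-u_i+\gamma^{11}e_j$ for $i\ne i'$ and $j\le d$. Given approximate values $\hat f$ on the design, form the $J\times J$ matrices with zero diagonal and other entries
\[
\hat C_0[i,i']=\frac{\hat f(u_{i'}-u_i)}{J},\qquad
\hat C_j[i,i']=\frac{\hat f(u_{i'}-u_i+\gamma^{11}e_j)-\hat f(u_{i'}-u_i)}{\ii\gamma^{11}J},
\]
and replace them by their Hermitian parts. Let $\hat c[i]=\overline{\hat f(u_i)}/\sqrt J$. Let $S$ have columns $\lambda^{-1/2}w$, where $(\lambda,w)$ runs over orthonormal eigenpairs of $\hat C_0$ with $\lambda\ge\gamma^6$. Return $A_j=S^*\hat C_jS$ and $z=S^*\hat c/\|S^*\hat c\|$. If this does not define a quadrature, return the trivial one.

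\paragraph{Step B: a rule from a table.}
The input is a $\delta^{120}$-design $\mathcal X$ in $\R^p$, a $\delta$-design $\mathcal V$ in $\R^q$, and a table indexed by $\mathcal X\times\mathcal V$. For each $v'\in\mathcal V$, apply Step A to column $v'$ and store the resulting quadrature. To evaluate the rule at $x$, compute $\langle z,V(x/\sqrt\ell)z\rangle$ for each stored quadrature. This gives one number for each $v'\in\mathcal V$. Apply Step A to these numbers to obtain $Q(x)$.

\paragraph{Step C: a coarse estimator of a phase.}
Given a quadrature and a frequency $v$, we seek a function $h_v$ whose mean under $N(a_k,\sigma^2I_q)$ is close to $e^{\ii v^Ta_k}$ for every $k$. Here $\sigma^2=\ell$. For $H\in\C^{N\times N}$ let
\[
h_H(y)=\psi(y)^*H\psi(y),\qquad \psi(y)=G_\sigma(y)z/\|G_\sigma(y)z\|.
\]
Draw $1/\delta$ independent pairs $(y,y')$ from the density $\|G_\sigma(y')G_\sigma(y)z\|^2$, and let $\psi_2$ be the normalized vector $G_\sigma(y')G_\sigma(y)z$. Let $\hat L(H)$ be the average over the pairs of
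\[
\mathrm{Re}\,\big\langle\{h_H(y')I-V(v)\}\psi_2,\ \{h_H(y)I-V(v)\}\psi_2\big\rangle .
\]
Let $\hat H$ minimize the quadratic function $\hat L(H)+\kappa\|H\|_F^2$, where $\kappa=M^{-304}$. Set $\hat H=0$ if there is no unique minimizer or if its Frobenius norm exceeds $M^{150}$. Return $h_v=h_{\hat H}$.

\paragraph{Step D: bias correction.}
The input is a rule, a scale $t\le t_*$, one observation $(X,Y)$ and a frequency $v$. The output is a number $Z(X,Y,v)$, which is set to $0$ if $\|v\|>M$.

We first split $tY$ into $n_c=m(b+2)$ copies by adding noise, as in Rasines and Young (2023). Draw independent $g_1,\dots,g_{n_c}\sim N(0,\ell I_q)$, with average $\bar g$, and $g_0\sim N\{0,(\ell/n_c-t^2)I_q\}$. Given $X$ and $W=k$, the vectors $tY+g_0+g_i-\bar g$ are independent $N(t\beta_k^TX,\ell I_q)$. Group them into $m$ blocks of size $b+2$.

Put $T=bM$. For $0\le\nu\le M$, let $h_{(\nu)}$ be the output of Step C for $Q(X)$ at frequency $\nu v/T$. For a block $(y^{-1},y^0,\dots,y^b)$ and $\nu=jM+\nu'\le T$ with $0\le\nu'<M$, set
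\[
w=\exp\Big(\frac{\ii v^Ty^{-1}}T+\frac{\ell\|v\|^2}{2T^2}\Big),\qquad w_\nu=h_{(\nu')}(y^0)\prod_{i=1}^jh_{(M)}(y^i).
\]
Form the polynomials $\Lambda(\xi)=\sum_{\nu=0}^Tw_\nu\xi^\nu$ and $\Theta(\xi)=1-(1-w\xi)\Lambda(\xi)$. With subscripts indicating the block, $Z$ is the coefficient of $\xi^T$ in
\begin{equation}\label{newton}
\Lambda_1\big(1+\Theta_2+\Theta_2\Theta_3+\dots+\Theta_2\cdots\Theta_m\big).
\end{equation}
This is a randomized form of the classical iteration for inverting a power series (Kung, 1974).

\paragraph{Step E: regression on $X$ at a fixed frequency.}
The input is a rule, a scale $t$ and a pair $(x,v)$. The output $\hat F(x,v)$ estimates $F(x,tv)$. This step adapts the recursive projections of Liu and Li (2022) and Diakonikolas and Kane (2025) to exponentials.

Put $T'=\delta^{-13000}$ and $n'=\delta^{-2\cdot10^7}$. For $\nu=0,\dots,T'$ we build a vector $\Phi_\nu$ of at most $K$ orthonormal functions of independent $N(0,I_p)$ vectors $\mathbf g=(g_1,\dots,g_\nu)$. Start from $\Phi_0=1$. Given $\Phi_{\nu-1}$, let $\tilde\Phi_\nu=\Phi_{\nu-1}\otimes(1,g_\nu^T)^T$.

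Take $n'$ new observations. For each one, draw two independent standard Gaussian sequences $\mathbf g,\mathbf g'$ conditioned on $\sum_{i\le\nu}(g_i-g_i')=\sqrt{2\nu}\,X$. Let $\hat C$ be the Hermitian part of the average of
\[
Z\big(X,Y,\sqrt{2\nu/T'}\,v\big)\ \overline{\tilde\Phi_\nu(\mathbf g)}\ \tilde\Phi_\nu(\mathbf g')^T .
\]
Set $\Phi_\nu=O^T\tilde\Phi_\nu$, where the columns of $O$ are the top $K$ orthonormal eigenvectors of $\hat C$, or all of them if there are fewer.

Finally, let $\hat\theta$ be the average of $Z(X,Y,v)\overline{\Phi_{T'}(\mathbf g)}$ over $n'$ new observations, with $\mathbf g$ conditioned on $\sum_ig_i=\sqrt{T'}X$. Return $\Phi_{T'}(\mathbf g)^T\hat\theta$ for a new $\mathbf g$ conditioned on $\sum_ig_i=\sqrt{T'}x$.

\bigskip
\noindent\rule{\textwidth}{0.6pt}\\
\textbf{Algorithm 1} Frequency doubling for the standardized model\\[-6pt]
\rule{\textwidth}{0.4pt}
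\begin{description}
\item[Input:] $K$, $M$ and independent observations. Put $n_0=\lceil(b+2)\log_2M\rceil$ and $t=2^{-n_0}t_*$. Start from the rule that always returns the trivial quadrature.
\item[Iterate] $n_0$ times:
\begin{itemize}
\item Draw new independent designs $\mathcal X$ and $\mathcal V$ as in Step B.
\item Each point $x'\in\mathcal X$ is Gaussian with covariance $\varsigma I_p$ for a known $\varsigma\in\{1,2\}$. Fill entry $(x',v')$ of the table with $\hat F(x'/\sqrt\varsigma,\,2\sqrt{\ell\varsigma}\,v')$ from Step E.
\item Replace the rule by the output of Step B, and replace $t$ by $2t$.
\end{itemize}
\item[Output:] the final rule with every $A_j$ divided by $t_*$, and the conditional density $y\mapsto\|G_1(y)z\|^2$ that it assigns to each $x$.
\end{description}
\vspace{-8pt}\rule{\textwidth}{0.6pt}

\section{Theory}\label{sec:theory}

\subsection{Preliminary}

We count operations on real numbers. Arithmetic, comparisons, elementary functions and standard uniform or Gaussian draws have unit cost. The spectral decomposition of a Hermitian matrix has cost polynomial in its order. The letter $C$ and the constants in $O(\cdot)$ are absolute. For a random variable or vector, $\|\cdot\|_{L^\alpha}$ is the $L^\alpha$ norm of its length.

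\subsection{Main results}

We use two conditions.
\begin{itemize}
\item[(C1)] $X\sim N(0,\Sigma)$. The matrices $\Sigma$ and $\Sigma_y$ are positive definite and unknown.
\item[(C2)] We are given $K$ and numbers $\omega_0>0$ and $R\ge1$ such that $\omega_k\ge\omega_0$ and $\|\Sigma^{1/2}\beta_k\Sigma_y^{-1/2}\|\le R$ for all $k$.
\end{itemize}
Condition (C1) places no bound on the condition numbers. In (C2), $R$ bounds the signal-to-noise ratio, and both $R$ and $1/\omega_0$ may grow with $p$, $q$ and $K$. Write $M_0=pqKR/\omega_0$.

The next three lemmas concern the standardized model. They assume that $M\ge M_0$ and that $M$ exceeds an absolute constant. The first says that a valid rule yields a nearly unbiased estimator of $F$ well beyond the scale of the rule.

\begin{lemma}\label{lem:bias}
Suppose the rule is valid at scale $t\le t_*$. Then $|Z|\le\delta^{-5\cdot10^6}$ always. If $v\sim N(0,\varsigma I_q)$ is independent of the data and $\varsigma\le32\ell$, then
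\[
\big\|\E\{Z(X,Y,v)\mid X,v\}-F(X,tv)\big\|_{L^2}\le2\delta^{30000}.
\]
\end{lemma}

\begin{lemma}\label{lem:reg}
Suppose the rule is valid at scale $t\le t_*$. Let $x\sim N(0,I_p)$ and $v\sim N(0,\varsigma I_q)$ be independent of each other and of the data, with $\varsigma\le16\ell$. Then $\E|\hat F(x,v)-F(x,tv)|^2\le\delta^{12000}$.
\end{lemma}

\begin{lemma}\label{lem:double}
Suppose the rule is valid at scale $t\le t_*$. With probability at least $1-2/M$, one iteration of Algorithm 1 returns a rule that is valid at scale $2t$. Every iteration, and every evaluation of a rule, costs at most $M^C$ operations.
\end{lemma}

Lemma~\ref{lem:double} returns the same accuracy that it receives. This is the central point, because Steps A, B, C and E each lose a power of the accuracy. Step D makes up for these losses by raising the bias to the power $m$. Gaussian hypercontractivity does the same for the probability of failure.

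\begin{theorem}\label{thm:density}
Assume (C1) and (C2), and let $0<\varepsilon<1/2$. There is an algorithm that uses at most $(M_0/\varepsilon)^C$ observations and operations and, with probability at least $0.9$, returns a density within total variation distance $\varepsilon$ of the law of $(X,Y)$. The density can be evaluated and sampled in $(M_0/\varepsilon)^C$ operations.
\end{theorem}

Theorem~\ref{thm:density} makes no assumption on the distances between the $\beta_k$, their ranks or their linear independence. The estimate is an explicit density, but it need not be of the form \eqref{model}. For $q=1$, Cao et al.\ (2027) need neither $R$ nor $\omega_0$, so their theorem is stronger in that case. What is new here is that $q$ is arbitrary and the exponent does not depend on it.

\section{Extension to coefficient estimation}\label{sec:coef}

The coefficients can be estimated only if the components are separated. For $K\ge2$ define
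\[
\Delta=\min_{k\ne l}\log\det(I_q+B_{kl}^TB_{kl}),\qquad B_{kl}=\Sigma^{1/2}(\beta_k-\beta_l)\Sigma_y^{-1/2}.
\]
This is a natural measure of overlap: the Hellinger affinity of components $k$ and $l$ equals $\det(I_q+B_{kl}^TB_{kl}/4)^{-1/2}$. We add the following condition.
\begin{itemize}
\item[(C3)] $\Delta\ge4\log(10K)$.
\end{itemize}
Under (C3), the matrices $A_j$ from Algorithm 1 nearly commute at a typical $x$. Their joint eigenvalues estimate the vectors $\beta_k^Tx$, and varying $x$ gives the $\beta_k$.

\begin{theorem}\label{thm:coef}
Assume (C1)--(C3), and let $0<\varepsilon<1/2$. There is an algorithm that uses at most $(M_0/\varepsilon)^C$ observations and operations and returns $(\hat\omega_k,\hat\beta_k)_{k\le K}$ such that, with probability at least $0.9$ and after relabeling,
\[
\max_k|\hat\omega_k-\omega_k|\le\varepsilon,\qquad \max_k\|\Sigma^{1/2}(\hat\beta_k-\beta_k)\Sigma_y^{-1/2}\|_F\le\varepsilon .
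\]
\end{theorem}

Condition (C3) quantifies the benefit of modeling the responses jointly. If $\|B_{kl}\|\le1$, the log-determinant is at least $(\log2)\|B_{kl}\|_F^2$. A total squared signal of order $\log K$ is then enough, however thinly it is spread over the responses. The next theorem shows that the order $\log K$ in (C3) cannot be lowered in general. It also shows that a large Frobenius distance is no substitute for (C3).

\begin{theorem}\label{thm:lower}
Let $p=q=2$, $\Sigma=\Sigma_y=I_2$ and $\omega_k=1/K$, with $K$ sufficiently large. Consider the models with
\[
\max_k\|\beta_k\|\le K,\qquad \min_{k\ne l}\|\beta_k-\beta_l\|_F\ge K^{1/44}.
\]
Each of them has $\Delta\ge(\log K)/22$. Suppose an estimator achieves $\max_k\|\hat\beta_k-\beta_k\|_F\le1$, after relabeling, with probability at least $2/3$ under each of these models. Then it uses at least $\exp(K^{1/44})/6$ observations.
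\end{theorem}

We now return to the sparse model of Wang et al.\ (2023).

\begin{corollary}\label{cor:sparse}
Assume (C1)--(C3) with $\Sigma_y=I_q$. Suppose we are given $s$ and $M_1\ge1$ with the following properties: the eigenvalues of $\Sigma$ lie in $[1/M_1,M_1]$, every $\|\beta_k\|_F\le M_1$, and at most $s$ positions are nonzero in some $\beta_k$. For $0<\varepsilon<1/2$, there is an algorithm that uses
\[
n\le\{sKM_1/(\omega_0\varepsilon)\}^C\log(2pq)
\]
observations and $(npq)^C$ operations. With probability at least $0.8$ it achieves $\max_k\|\hat\beta_k-\beta_k\|_F\le\varepsilon$ after relabeling.
\end{corollary}

Both $p$ and $q$ may thus be far larger than $n$. The estimate is an initial value of the kind that local analyses of the EM algorithm take as given.

\section{Discussion}\label{sec:dis}

Under Gaussian design, many responses do not make mixture linear regression intractable. The exponent $C$ from our proof is enormous, and we report no numerical study. It would be valuable to find a practical algorithm with the same qualitative guarantee.

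Several restrictions remain. The cost depends polynomially on $R$ and $1/\omega_0$, and we do not know whether Theorem~\ref{thm:density} holds without this dependence. The proof uses the Gaussian design, the common error covariance, and the absence of component-specific intercepts. Finally, Theorems~\ref{thm:coef} and~\ref{thm:lower} determine the worst-case order of the separation but not its constant. Special families, such as those with one response, may allow less separation.

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

In Sections~\ref{s:bias}--\ref{s:double}, $M\ge M_0$ exceeds a sufficiently large absolute constant. Terms such as $e^{-M}$ are then smaller than any power of $\delta$ that occurs. Also, a Gaussian vector in dimension at most $M$, with mean of norm at most $1$ and covariance at most $32\ell I$, has norm above $M$ with probability at most $e^{-M}$.

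We use the following change of measure. If an event has probability $\eta$ under $N(0,I)$, then by Cauchy--Schwarz its probability under $N(\mu,I)$ is at most
\begin{equation}\label{shift}
e^{\|\mu\|^2/2}\sqrt\eta .
\end{equation}

\subsection{Two dimension-free inequalities}

Both inequalities rest on one fact: an operator of rank at most $K$ has trace at most $\sqrt K$ times its Hilbert--Schmidt norm, in absolute value. Univariate bounds related to \eqref{point} below appear in Chen and Price (2019).

\begin{slemma}\label{lem:exp}
Let $h(u)=\sum_{k=1}^Kc_ke^{\ii u^Ta_k}$ have vector coefficients. Suppose $\sup_u\|h(u)\|\le1$ and $\E\|h(g)\|^2\le\gamma^2\le1$ for $g\sim N(0,I_d)$. Let $u\sim N(0,S)$, where $S$ may be singular.
\begin{itemize}
\item[(a)] If $S\preceq I$, then $\E\|h(u)\|^2\le K\gamma^2$.
\item[(b)] If $\alpha\ge2$ and $S\preceq I/\alpha$, then $\|h(u)\|_{L^{2\alpha}}\le\sqrt{K\gamma}$.
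\item[(c)] If $(\sum_k\|c_k\|)^2\le K$ and $\tau\ge1$, then $\E\|h(\sqrt\tau g)\|^2\le K\gamma^{1/\tau}$.
\end{itemize}
\end{slemma}

\begin{proof}
Fix $u$ and one coordinate of $h$. On $L^2$ of the law $N\{0,(I-S)/2\}$, the kernel $(g_1,g_2)\mapsto h(u+g_1-g_2)$ has rank at most $K$ and trace $h(u)$. Summing over the coordinates gives
\begin{equation}\label{point}
\|h(u)\|^2\le K\,\E_{g'}\|h(u+g')\|^2,\qquad g'\sim N(0,I-S).
\end{equation}
Averaging over $u$ proves (a).

Nelson's (1973) inequality states that, for standard normal $g,g'$ and $\varrho^2\le1/(\alpha-1)$, the operator $\varphi\mapsto\E_{g'}\varphi(\varrho g+\sqrt{1-\varrho^2}g')$ is a contraction from $L^2$ to $L^\alpha$. The same holds for tensor products of such operators. Apply it in an eigenbasis of $S$ to $\varphi=\|h\|^2$. Since $\varphi\le1$, its $L^2$ norm is at most $\gamma$, and \eqref{point} gives (b).

For (c), let $\Upsilon(\tau)=\sum_{k,l}\langle c_k,c_l\rangle e^{-\tau\|a_k-a_l\|^2/2}$, which equals $\E\|h(\sqrt\tau g)\|^2$ for $\tau\ge0$. This entire function is bounded by $K$ on the closed right half-plane, and by $K\gamma^2$ on $[0,1]$ because of (a). Thus $\log|\Upsilon(\sqrt{w^2+1})/K|$ is subharmonic and nonpositive for $\mathrm{Re}\,w>0$. It is at most $2\log\gamma$ on the boundary segment $[-\ii,\ii]$. Seen from $w=\sqrt{\tau^2-1}$, this segment has harmonic measure $(2/\pi)\arcsin(1/\tau)\ge1/(2\tau)$. This proves (c).
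\end{proof}

\begin{slemma}\label{lem:vis}
Let $\rho_k$ be the density of $N(a_k,\sigma^2I_d)$, let $\|c\|\le1$, and let $v\sim N(0,\sigma^{-2}I_d)$. Then
\[
\E\Big|\sum_kc_ke^{\ii v^Ta_k}\Big|^2\le K^2\Big(\int\Big|\sum_kc_k\rho_k\Big|\Big)^{1/2}.
\]
\end{slemma}

\begin{proof}
By scaling, take $\sigma=1$. Let $\tilde\rho_k$ be the density of $N(a_k,2I_d)$, and let $\tilde\rho=\sum_k\tilde\rho_k$. Consider the operator $\mathcal T$ on $L^2(\R^d)$ with kernel
\[
\frac{\sum_kc_k\tilde\rho_k(y)\tilde\rho_k(y')}{\sqrt{\tilde\rho(y)\tilde\rho(y')}} .
\]
Its rank is at most $K$. The numerator is at most $\tilde\rho(y)\tilde\rho(y')$ in modulus, so
\[
\|\mathcal T\|_{HS}^2\le\iint\Big|\sum_kc_k\tilde\rho_k(y)\tilde\rho_k(y')\Big|\,dy\,dy'=\int\Big|\sum_kc_k\rho_k\Big| .
\]
The equality follows by changing variables to $(y+y')/2$ and $y-y'$.

Fix $l$ and compose $\mathcal T$ with the reflection $y\mapsto2a_l-y$, which is unitary. We have $\tilde\rho_k(y)\tilde\rho_k(2a_l-y)=e^{-\|a_k-a_l\|^2/2}\tilde\rho_l(y)^2$. Hence the trace of the composition is
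\[
I_l\sum_kc_ke^{-\|a_k-a_l\|^2/2},\qquad I_l=\int\frac{\tilde\rho_l(y)^2}{\sqrt{\tilde\rho(y)\tilde\rho(2a_l-y)}}\,dy .
\]
Cauchy--Schwarz gives $1\le I_l\int\sqrt{\tilde\rho(y)\tilde\rho(2a_l-y)}\,dy\le KI_l$. Therefore
\[
\Big|\sum_kc_ke^{-\|a_k-a_l\|^2/2}\Big|\le K^{3/2}\|\mathcal T\|_{HS}.
\]
The expectation in the lemma equals $\sum_l\bar c_l\sum_kc_ke^{-\|a_k-a_l\|^2/2}$, and $\sum_l|c_l|\le\sqrt K$.
\end{proof}

\subsection{Properties of quadratures}

Given $U$ as in \eqref{acc}, write $\chi^\perp(u)=(I-UU^*)\chi(u)$. Lemma~\ref{lem:exp} applies to $h=\chi^\perp$. So does its part (c), since $(\sum_k\sqrt{\omega_k})^2\le K$. Define
\[
\mathcal E(u^1,u^2,u^3)=\|UV(u^3)V(u^2)V(u^1)z-\chi(u^1+u^2+u^3)\|.
\]

\begin{slemma}\label{lem:dyn}
Let a quadrature be $\gamma$-accurate for $(a_k)$, with $\gamma\le1$, and let $r\ge\max(1,\max_k\|a_k\|)$. Let $u^i\sim N(0,\varsigma_iI_d)$ be independent, where $\varsigma_i\ge0$, $\varsigma_1+\varsigma_2+\varsigma_3\le1/\alpha$ and $\alpha\ge2$. Then
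\[
\|\mathcal E(u^1,u^2,u^3)\|_{L^\alpha}\le11dr\sqrt{K\gamma}.
\]
\end{slemma}

\begin{proof}
Move from $0$ to $u^1+u^2+u^3$ along $3d$ segments, adding one coordinate $u^i_j$ at a time in the order in which the factors act on $z$. Parametrize each segment by $[0,1]$. Let $\hat\chi$ be the corresponding partial product applied to $z$. On the segment that adds $u_j^i$,
\[
\hat\chi'=\ii u^i_jA_j\hat\chi,\qquad (U^*\chi)'=\ii u^i_jU^*D_j\chi,\qquad \|U^*D_j\chi-A_jU^*\chi\|\le\gamma+r\|\chi^\perp\|.
\]
Because $A_j$ is Hermitian, $\|\hat\chi-U^*\chi\|$ grows by at most $|u^i_j|\int_0^1(\gamma+r\|\chi^\perp\|)$ along the segment. Initially it is at most $\gamma$. At the end, $\mathcal E\le\|\hat\chi-U^*\chi\|+\|\chi^\perp\|$.

Every point of the path is a centered Gaussian vector with covariance at most $I/\alpha$. Lemma~\ref{lem:exp}(b) therefore gives $\|\chi^\perp\|_{L^{2\alpha}}\le\sqrt{K\gamma}$ along the path. Also $\|u^i_j\|_{L^{2\alpha}}\le\sqrt2$. By the inequalities of H\"older and Minkowski,
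\[
\|\mathcal E\|_{L^\alpha}\le\gamma+\sqrt{K\gamma}+3\sqrt2\,d\,(\gamma+r\sqrt{K\gamma})\le11dr\sqrt{K\gamma}.\qedhere
\]
\end{proof}

To pass to densities, let $\rho_k$ be the density of $N(a_k,\sigma^2I_d)$, and put
\[
\Psi(y)=\big(\sqrt{\omega_k\rho_k(y)}\big)_k,\qquad \Psi(y,y')=\big(\sqrt{\omega_k\rho_k(y)\rho_k(y')}\big)_k,\qquad \zeta(v)=\big(e^{\ii v^Ta_k}\big)_k .
\]
The unitary Fourier transform of $u\mapsto e^{\ii ua}\phi^{1/2}_{1/(2\sigma)}(u)$ is $y\mapsto\phi_\sigma^{1/2}(y-a)$. By the spectral theorem, $G_\sigma(y)$ is the transform of $V(u)\prod_j\phi^{1/2}_{1/(2\sigma)}(u_j)$. The same holds for the exact quadrature. With independent $u^1,u^2\sim N\{0,I_d/(4\sigma^2)\}$ and fixed $v$, Plancherel's theorem gives
\begin{align}
\int\|UG_\sigma(y)z-\Psi(y)\|^2dy&=\E\,\mathcal E(u^1,0,0)^2,\label{pl1}\\
\iint\|UV(v)G_\sigma(y')G_\sigma(y)z-\diag\{\zeta(v)\}\Psi(y,y')\|^2dy\,dy'&=\E\,\mathcal E(u^1,u^2,v)^2.\label{pl2}
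\end{align}

For Step A, let $\Xi$ be the $K\times J$ matrix with columns $\chi(u_i)/\sqrt J$, and let $\Gamma=\E\{\chi(g)\chi(g)^*\}$. Call a $\gamma$-design \emph{representative} for $(a_k)$ if $\|\Xi\Xi^*-\Gamma\|\le\gamma^6$.

\begin{slemma}\label{lem:A}
Let $\gamma$ be below a small absolute constant, and let $K$, $d$ and $\max_k\|a_k\|$ be at most $1/\gamma$. A $\gamma$-design has at most $\gamma^{-28}$ points. It is representative for $(a_k)$ with probability at least $1-4K^2e^{-1/(4\gamma)}$. If it is representative and $|\hat f-f|\le\gamma^{20}$ on it, then Step A returns a $\gamma$-accurate quadrature.
\end{slemma}

\begin{proof}
There are at most $(d+1)J^2$ points. Entry $(k,l)$ of $\Xi\Xi^*$ is $\sqrt{\omega_k\omega_l}$ times an average of $J$ independent variables of modulus one. By Hoeffding's inequality, this average is within $\gamma^6$ of its mean except with probability $4e^{-1/(4\gamma)}$. If this holds for all $k,l$, then $\|\Xi\Xi^*-\Gamma\|_F\le\gamma^6$.

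The entries of $\Xi^*\Xi$ are $f(u_{i'}-u_i)/J$, and those of $\Xi^*D_j\Xi$ are $\partial_jf(u_{i'}-u_i)/(\ii J)$. Accounting for the errors in $\hat f$, the finite differences and the omitted diagonals gives
\[
\|\hat C_0-\Xi^*\Xi\|=O(\gamma^{13}),\qquad \|\hat C_j-\Xi^*D_j\Xi\|=O(\gamma^9),\qquad \|\hat c-\Xi^*\chi(0)\|\le\gamma^{20}.
\]
Since $\Xi^*\Xi$ has trace one and rank at most $K$, the matrix $S$ has between $1$ and $K$ columns. Moreover $\|S\|\le\gamma^{-3}$ and $S^*\hat C_0S=I$. Hence $U_0=\Xi S$ satisfies $\|U_0^*U_0-I\|=O(\gamma^7)$. The isometry $U=U_0(U_0^*U_0)^{-1/2}$ is within $O(\gamma^7)$ of $U_0$, and $\|A_j-U^*D_jU\|=O(\gamma^3)$.

Let $\Pi$ project onto the orthogonal complement of the range of $S$. Then $(I-UU^*)\Xi=(I-UU^*)\Xi\Pi$ and $\|\Xi\Pi\|^2\le2\gamma^6$. Therefore
\[
\E\|\chi^\perp(g)\|^2=\tr\{(I-UU^*)\Gamma\}\le3K\gamma^6\le3\gamma^5 .
\]
Lemma~\ref{lem:exp}(a) with zero covariance gives $\|\chi^\perp(0)\|^2\le3\gamma^4$. It follows that $\|US^*\hat c-\chi(0)\|=O(\gamma^2)$, and normalizing $S^*\hat c$ at most doubles this error. All three bounds in \eqref{acc} hold.
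\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}\label{s:bias}

We first analyze Step C. Here $\sigma^2=\ell$.

\begin{slemma}\label{lem:C}
Let a quadrature be $\delta$-accurate for points $a_k\in\R^q$ of norm at most $M^2$. Let $v\sim N(0,\varsigma I_q)$ with $\varsigma\le1/(b\ell^2)$. With probability at least $1-3\delta^{\ell/6}$ over $v$ and the draws in Step C,
\[
\max_k\Big|\int h_v\rho_k-e^{\ii v^Ta_k}\Big|\le M^{-4}.
\]
\end{slemma}

\begin{proof}
Write $\zeta=\zeta(v)$ and $L(H)=\sum_k\omega_k|\int h_H\rho_k-\zeta_k|^2$.

\emph{The objective is accurate.} Expanding by components shows that
\[
L(H)=\iint\mathrm{Re}\,\big\langle\{h_H(y')I-\diag(\zeta)\}\Psi(y,y'),\ \{h_H(y)I-\diag(\zeta)\}\Psi(y,y')\big\rangle\,dy\,dy'.
\]
The mean of $\hat L(H)$ over the draws is the same integral, with $\Psi(y,y')$ replaced by $UG_\sigma(y')G_\sigma(y)z$ and $\diag(\zeta)\Psi(y,y')$ replaced by $UV(v)G_\sigma(y')G_\sigma(y)z$.

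Apply Lemma~\ref{lem:dyn} with $\alpha=\ell$, $\varsigma_1=\varsigma_2=1/(4\ell)$ and $\varsigma_3\in\{0,\varsigma\}$. Its bound is $11qM^2\sqrt{K\delta}\le\delta^{1/3}$. By \eqref{pl2}, the first replacement has $L^2(dy\,dy')$ error at most $\delta^{1/3}$. By \eqref{pl2} and the inequalities of Jensen and Markov, the second has error at most $\delta^{1/6}$, except with probability $\delta^{\ell/6}$ over $v$. Since $|h_H|\le\|H\|_F$, the mean of $\hat L(H)$ is then within $O(\delta^{1/6})(1+\|H\|_F^2)$ of $L(H)$.

Each summand of $\hat L$ is a quadratic polynomial in the real and imaginary parts of the entries of $H$, with bounded coefficients. By Hoeffding's inequality, all averaged coefficients are within $\delta^{1/3}$ of their means, except with probability at most $e^{-M}$. Outside these two events,
\begin{equation}\label{unif}
|\hat L(H)-L(H)|\le O(\delta^{1/6}+K^2\delta^{1/3})(1+\|H\|_F^2)\le\tfrac\kappa2(1+\|H\|_F^2)\quad\text{for all }H.
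\end{equation}

\emph{A good $H$ exists.} Let $\bar\rho=\sum_k\omega_k\rho_k$, and define the positive semidefinite matrix $P$ by $P_{kl}=\int\rho_k\rho_l/\bar\rho$. Let $\Pi$ project onto its eigenvectors with eigenvalues at most $\lambda=M^{-144}$. For such a unit eigenvector $c$, Cauchy--Schwarz gives
\[
\Big(\int\Big|\sum_kc_k\rho_k\Big|\Big)^2\le c^*Pc\le\lambda .
\]
By Lemma~\ref{lem:vis}, $\|\Pi\zeta(u)\|^2/K$ has mean at most $K^2\lambda^{1/4}$ for $u\sim N(0,\sigma^{-2}I_q)$. Apply Lemma~\ref{lem:exp}(b) to $u\mapsto\Pi\zeta(u/\sigma)/\sqrt K$ with $\alpha=b\ell$. This is allowed because $\varsigma\sigma^2\le1/(b\ell)$. We obtain
\[
\|\Pi\zeta(v)\|_{L^{2b\ell}}\le K^{3/2}\lambda^{1/16}\le M^{-7}.
\]
Hence $\|\Pi\zeta\|\le M^{-6}$, except with probability $M^{-2b\ell}=\delta^{2\ell}$.

Choose $c$ with $Pc=(I-\Pi)\zeta$ and $\|c\|\le\sqrt K/\lambda$. Put $H_1=\diag(c_k/\omega_k)$, so that $\|H_1\|_F\le M^{146}$. The function
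\[
h_1(y)=\frac{\Psi(y)^*H_1\Psi(y)}{\|\Psi(y)\|^2}=\frac{\sum_lc_l\rho_l(y)}{\bar\rho(y)}
\]
satisfies $\int h_1\rho_k=(Pc)_k=\zeta_k-(\Pi\zeta)_k$. For $H_0=U^*H_1U$ we have
\[
|h_{H_0}(y)-h_1(y)|\le4M^{146}\,\|UG_\sigma(y)z-\Psi(y)\|/\|\Psi(y)\| .
\]
Now use $\rho_k\le M\|\Psi\|^2$, Cauchy--Schwarz, \eqref{pl1} and Lemma~\ref{lem:dyn}. They give $\int|h_{H_0}-h_1|\rho_k\le4M^{147}\delta^{1/3}\le M^{-6}$. Thus $L(H_0)\le4M^{-12}$.

\emph{Conclusion.} By \eqref{unif}, the penalized objective is a coercive quadratic, so it has a unique minimizer $\hat H$. Moreover,
\[
L(\hat H)+\tfrac\kappa2\|\hat H\|_F^2\le L(H_0)+\tfrac{3\kappa}2\|H_0\|_F^2+\kappa\le6M^{-12}.
\]
Hence $\|\hat H\|_F\le M^{150}$, and $\hat H$ is not reset to zero. Since $\omega_k\ge1/M$, each squared error is at most $6M^{-11}\le M^{-8}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Put $L_0=M^{150}$. If $\|v\|\le M$, then $|w|\le2$ and $|w_\nu|\le L_0^{1+\nu/M}$. The coefficients of $\xi^\nu$ in $\Lambda$ and $\Theta$ are therefore at most $4L_0^{1+\nu/M}$. In each term that contributes to $\xi^T$ in \eqref{newton}, the degrees add up to $T=bM$. Hence
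\[
|Z|\le m\{4(T+1)L_0\}^mL_0^b\le M^{152m+150b}\le\delta^{-5\cdot10^6}.
\]

Let $a_k=t\beta_k^TX$. Let $\mathcal G$ be the event that $\|X\|\le M$, $\|v\|\le M$, $Q(X)$ is $\delta$-accurate, and the conclusion of Lemma~\ref{lem:C} holds for $h_{(0)},\dots,h_{(M)}$. The frequencies $\nu v/T$ with $\nu\le M$ have variance at most $32\ell/b^2=1/(b\ell^2)$ in each coordinate. So the lemma applies, and
\[
\Pr(\mathcal G^c)\le2e^{-M}+\delta^\ell+3(M+1)\delta^{\ell/6}\le\delta^{\ell/6-1}.
\]

Condition on $X$, $v$ and the functions $h_{(\nu)}$, and suppose that $\mathcal G$ holds. Condition also on $W=k$, and denote conditional means by bars. The copies are independent, so $\bar w=e^{\ii v^Ta_k/T}$ and
\[
|\bar w_\nu-\bar w^\nu|\le(1+M^{-4})^{b+1}-1\le M^{-3}.
\]
Work modulo $\xi^{T+1}$. Since $w$ is independent of $\Lambda$,
\[
\bar\Theta=1-(1-\bar w\xi)\bar\Lambda=(1-\bar w\xi)\sum_{\nu=0}^T(\bar w^\nu-\bar w_\nu)\xi^\nu .
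\]
The absolute values of its coefficients sum to at most $2(T+1)M^{-3}\le1/M$. The blocks are independent, so the mean of \eqref{newton} is
\[
\bar\Lambda\sum_{j=0}^{m-1}\bar\Theta^j=\frac{1-\bar\Theta^m}{1-\bar w\xi}.
\]
Its coefficient of $\xi^T$ is within $M^{-m}=\delta^{30000}$ of $\bar w^T=e^{\ii v^Ta_k}$.

The event $\mathcal G$ is independent of $W$. Averaging over $k$, and using the bound on $|Z|$ outside $\mathcal G$, shows that the mean squared bias is at most
\[
2\delta^{60000}+2(1+\delta^{-5\cdot10^6})^2\,\delta^{\ell/6-1}\le3\delta^{60000}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}

Fix $v$. Put $a_k=t\beta_kv$, $r=R\|v\|$, $L_1=\delta^{-5\cdot10^6}$ and
\[
\eta_{k,\nu}(\mathbf g)=\exp\{\ii a_k^T(g_1+\dots+g_\nu)/\sqrt{T'}\}.
\]
For $\nu\ge1$, let $\epsilon_\nu$ be the $L^2$ norm over $X$ of the bias of $Z$ at frequency $\sqrt{2\nu/T'}\,v$. Let $\epsilon_0$ be the same norm at frequency $v$.

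Condition on $\Phi_{\nu-1}$. The entries of $\tilde\Phi_\nu$ are orthonormal, and there are at most $K(p+1)$ of them. Let $c_k=\E(\eta_{k,\nu}\overline{\tilde\Phi_\nu})$ and $C_\nu=\sum_k\omega_kc_kc_k^*$. In Step E, the sequences $\mathbf g$ and $\mathbf g'$ are marginally independent and standard Gaussian, and
\[
F\big(X,t\sqrt{2\nu/T'}\,v\big)=\sum_k\omega_k\,\eta_{k,\nu}(\mathbf g)\,\overline{\eta_{k,\nu}(\mathbf g')}.
\]
If $Z$ were unbiased, $\hat C$ would therefore have mean $C_\nu$. By Cauchy--Schwarz and orthonormality, the bias changes this mean by at most $\epsilon_\nu$ in operator norm. Each entry of a summand has second moment at most $L_1^2$. Hence
\[
\E\|\hat C-C_\nu\|\le\epsilon_\nu+K(p+1)L_1/\sqrt{n'} .
\]
The matrix $C_\nu$ is positive semidefinite with rank at most $K$. By Weyl's inequality, its compression to the discarded eigenvectors of $\hat C$ has norm at most $2\|\hat C-C_\nu\|$. That compression thus has trace at most $2K\|\hat C-C_\nu\|$.

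Let $\mu_\nu$ be the $\omega$-weighted average of the squared norms of the projections of the $\eta_{k,\nu}$ on the span of $\Phi_\nu$. Then $\mu_0=1$. We have $\eta_{k,\nu}=\eta_{k,\nu-1}\exp(\ii a_k^Tg_\nu/\sqrt{T'})$. With $\varsigma_k=\|a_k\|^2/T'$, the projection of the last factor on the affine functions of $g_\nu$ has squared norm $e^{-\varsigma_k}(1+\varsigma_k)\ge1-\varsigma_k^2/2$. Consequently,
\[
\mu_\nu\ge\mu_{\nu-1}-\frac{r^4}{2T'^2}-2K\|\hat C-C_\nu\| .
\]

When $\sum_ig_i=\sqrt{T'}x$, we have $F(x,tv)=\sum_k\omega_k\eta_{k,T'}(\mathbf g)$. By convexity, this function is at squared distance at most $1-\mu_{T'}$ from the span of $\Phi_{T'}$. The vector $\hat\theta$ estimates the coefficients of its projection. By Bessel's inequality the squared bias of $\hat\theta$ is at most $\epsilon_0^2$, and its total variance is at most $KL_1^2/n'$. Given $v$, the mean squared error is therefore at most
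\[
\frac{r^4}{2T'}+2K\sum_{\nu=1}^{T'}\Big\{\epsilon_\nu+\frac{K(p+1)L_1}{\sqrt{n'}}\Big\}+\epsilon_0^2+\frac{KL_1^2}{n'}.
\]
Now average over $v$. All frequencies used have variance at most $32\ell$, so Lemma~\ref{lem:bias} gives $\|\epsilon_\nu\|_{L^2}\le2\delta^{30000}$. Also $\E r^4=O(M^6)$ and $L_1/\sqrt{n'}=\delta^{5\cdot10^6}$. The total is $O(M^6\delta^{13000})\le\delta^{12000}$. \qed

\subsection{Proof of Lemma~\ref{lem:double}}\label{s:double}

Put $\tau=2t\sqrt\ell\le1$.

\emph{The table is accurate.} Entry $(x',v')$ estimates $F(x',\tau v')$. The two arguments passed to Step E are independent Gaussian vectors with the covariances allowed in Lemma~\ref{lem:reg}. After standardization, each has mean of norm at most one. If both means are zero, Markov's inequality shows that the error exceeds $\delta^{2400}$ with probability at most $\delta^{7200}$. In general, \eqref{shift} bounds this probability by $3\delta^{3600}$.

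By Lemma~\ref{lem:A}, the table has at most $\delta^{-28\cdot121}=\delta^{-3388}$ entries. So with probability at least $1-1/M$, every entry is accurate to $\delta^{2400}$.

\emph{The designs are good.} Except with probability $1/M$, the following three properties hold.
\begin{itemize}
\item Every $v'\in\mathcal V$ has norm at most $M$.
\item The design $\mathcal X$ is representative for $(\tau\beta_kv')_k$, for every $v'\in\mathcal V$.
\item The set of $x$ with $\|x\|\le M$ for which $\mathcal V$ is not representative for $(2t\beta_k^Tx)_k$ has Gaussian measure at most $\delta^\ell/3$.
\end{itemize}
The first two follow from union bounds and Lemma~\ref{lem:A}. The third follows from that lemma, Fubini's theorem and Markov's inequality.

\emph{The new rule is valid.} Fix a table and designs with these properties. By Lemma~\ref{lem:A}, the quadrature stored for $v'$ is $\delta^{120}$-accurate for $(\tau\beta_kv')_k$. Let $X\sim N(0,I_p)$ and apply Lemma~\ref{lem:dyn} with $\alpha=\ell$ and $u^1=X/\sqrt\ell$. It gives
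\[
\big\|\langle z,V(X/\sqrt\ell)z\rangle-F(X,2tv')\big\|_{L^\ell}\le\delta^{120}+11pM^2\sqrt{K\delta^{120}}\le\delta^{50}.
\]
Except with probability $\delta^{30\ell-28}\le\delta^\ell/3$ over $X$, this error is at most $\delta^{20}$ for all $v'\in\mathcal V$. Also $\Pr(\|X\|>M)\le\delta^\ell/3$. A second application of Lemma~\ref{lem:A} shows that $Q(X)$ is $\delta$-accurate for $(2t\beta_k^TX)_k$ with probability at least $1-\delta^\ell$.

\emph{Cost.} The new rule is evaluated from the stored quadratures and $\mathcal V$ alone, and never calls an earlier rule. Its cost is thus bounded by the same power of $M$ in every iteration. Steps C, D and E use polynomially many Gaussian draws, matrix operations, polynomial multiplications and evaluations of the current rule. The vectors $\Phi_\nu$ are evaluated through their recursion. \qed

\subsection{Proof of Theorem~\ref{thm:density}}\label{s:thm1}

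\emph{The standardized model.} The initial scale is at most $\delta/M^2$. If $\|x\|\le M$, the points $t\beta_k^Tx$ then have norm at most $\delta$. The trivial quadrature is $\delta$-accurate for them, with $U=\chi(0)$, so the initial rule is valid. By Lemma~\ref{lem:double}, the final rule is valid at scale $t_*$ with probability at least $1-2n_0/M\ge0.99$.

Now divide the $A_j$ by $t_*$, and apply Lemma~\ref{lem:exp}(c) to $\chi^\perp$ with $\tau=t_*^{-2}$. A $\delta$-accurate quadrature for $(t_*\beta_k^Tx)_k$ becomes a quadrature for $(\beta_k^Tx)_k$ with accuracy
\[
\max\{\delta/t_*,\ \sqrt K\,\delta^{t_*^2/2}\}.
\]
Since $t_*$ is an absolute constant, we obtain the following statement.

\begin{quote}
$(\ast)$ Let $0<\eta<1/2$ and $M=\lceil(M_0/\eta)^C\rceil$. With probability at least $0.99$, the output rule is $\eta$-accurate for $(\beta_k^Tx)_k$ at all $x$ outside a set of Gaussian measure at most $\eta$.
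\end{quote}

At such an $x$, use \eqref{pl1} with $\sigma=1$ and Lemma~\ref{lem:dyn} with $\alpha=2$. The functions $UG_1(y)z$ and $\Psi(y)$ are within $11q(1+R\|x\|)\sqrt{K\eta}$ in $L^2(dy)$. Both have norm one, so this also bounds the total variation distance between the densities $\|G_1(y)z\|^2$ and $\|\Psi(y)\|^2$. The latter is the true density of $Y\mid X=x$. The error in the joint law is thus at most
\[
\eta+11q(1+R\sqrt p)\sqrt{K\eta}.
\]
This is at most $\varepsilon/2$ when $\eta$ is a fixed power of $\varepsilon/M_0$.

\emph{Unknown covariances.} From a separate sample of size $n_1$, compute
\[
\hat\Sigma=\frac1{n_1}\sum_iX_iX_i^T,\qquad \hat\Sigma_y=\frac1{n_1}\sum_i\Big(1+\frac{p-X_i^T\hat\Sigma^{-1}X_i}2\Big)Y_iY_i^T .
\]
Both are equivariant under linear changes of coordinates, so we may analyze them with $\Sigma=I_p$ and $\Sigma_y=I_q$. Since $\E\{(\|X\|^2-p)XX^T\}=2I_p$,
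\[
\E\big[\{1+(p-\|X\|^2)/2\}YY^T\big]=I_q .
\]
Replacing $\hat\Sigma^{-1}$ by $I_p$ changes $\hat\Sigma_y$ by at most $\|\hat\Sigma^{-1}-I_p\|$ times the average of $\|X_i\|^2\|Y_i\|^2$. All moments involved are polynomial in $M_0$. By the inequalities of Chebyshev and Markov, $n_1=\lceil(M_0/\gamma)^C\rceil$ observations make both Frobenius errors at most $\gamma$, with probability at least $0.99$.

Transform the later observations to $(\hat\Sigma^{-1/2}X,\hat\Sigma_y^{-1/2}Y)$. By Pinsker's inequality, their law is within total variation distance $O(\gamma)$ of the standardized model with coefficients $\hat\Sigma^{1/2}\beta_k\hat\Sigma_y^{-1/2}$. These coefficients have norm at most $2R$.

Let $n$ be the number of observations that Algorithm 1 uses with the bound $2R$. Take $\gamma$ to be a small constant multiple of $\varepsilon/n$. The transformed sample can then be coupled with a sample from the standardized model so that the two agree with probability at least $0.99$. Transforming the output back gives total error at most $\varepsilon/2+O(\gamma)\le\varepsilon$, with probability at least $0.97$. \qed

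\subsection{Proof of Theorem~\ref{thm:coef}}

Whiten the data as in Section~\ref{s:thm1}, at a cost of $0.02$ in probability. The singular values of each $B_{kl}$ change by factors $1+O(\gamma)$. By concavity of the logarithm, $\Delta$ shrinks by at most a factor $1-O(\gamma)$. It therefore suffices to treat the standardized model with $\Delta\ge4\log(9K)$. Obtain a rule as in $(\ast)$, with $\eta$ to be chosen below.

Draw $x\sim N(0,I_p)$ and $g\sim N(0,I_q)$. Put
\[
s_0=\frac1{100K^2},\qquad h=\frac{s_0}{40R\sqrt q},\qquad x^0=x,\qquad x^i=x+he_i\quad(1\le i\le p),
\]
and let $a^i_k=\beta_k^Tx^i$. We have $\E\exp(-\|a_k^0-a_l^0\|^2/2)=\det(I_q+B_{kl}^TB_{kl})^{-1/2}\le(9K)^{-2}$. Hence, except with probability $2/81$,
\[
\sum_{k\ne l}\exp(-\|a_k^0-a_l^0\|^2/2)\le1/2 .
\]
In particular, the points $a_k^0$ are at mutual distance at least $1$. Except with further probability $0.025$, we also have $\|x\|\le10\sqrt p$, $\|g\|\le10\sqrt q$, and $|g^T(a_k^0-a_l^0)|\ge s_0$ for all $k\ne l$. By \eqref{shift}, the quadratures at all the $x^i$ are $\eta$-accurate, except with probability $2(p+1)\sqrt\eta$. Assume that all these events occur.

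Since $\|a_k^i-a_k^0\|\le hR$, the displayed sum is at most $3/4$ at every $x^i$. The matrix $\Gamma$ at $x^i$ has entries $\sqrt{\omega_k\omega_l}\exp(-\|a_k^i-a_l^i\|^2/2)$. Gershgorin's theorem gives $\Gamma\succeq(\omega_0/4)I$. If $\eta^2<\omega_0/4$, the last bound in \eqref{acc} forces $N=K$, so $U$ is unitary.

Moreover, $|g^T(a_k^i-a_k^0)|\le s_0/4$. The numbers $g^Ta_k^i$ thus have the same order for every $i$, with gaps of at least $s_0/2$. Label the components in this order.

At $x^i$, the matrix $\sum_jg_jA_j$ is within $10q\eta$ of $U^*\diag(g^Ta^i_k)U$. Let $w_1,\dots,w_K$ be its unit eigenvectors in increasing order of eigenvalue. By eigenvector perturbation, $w_k$ is within $O(q\eta/s_0)$ of $U^*e_k$, up to a phase. Hence the vector $\hat a_k^i=(w_k^*A_jw_k)_{j\le q}$ estimates $a_k^i$, and $|w_k^*z|^2$ estimates $\omega_k$, both with error at most $M_0^C\eta$.

Row $i$ of $\beta_k$ equals $(a_k^i-a_k^0)^T/h$, and we estimate it by $(\hat a_k^i-\hat a_k^0)^T/h$. Taking $\eta$ to be a sufficiently high fixed power of $\varepsilon/M_0$, and undoing the whitening, gives the stated accuracy. The failure probabilities add up to less than $0.1$. \qed

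\subsection{Proof of Theorem~\ref{thm:lower}}

We use a pigeonhole argument, following Regev and Vijayaraghavan (2017). It applies because the data depend on a $2\times2$ matrix only through rank-one frequencies, which form a set of dimension three.

Let $N=\lceil(2K)^{1/44}\rceil$. Let $\mathcal B$ be the set of $2\times2$ matrices with entries in $\{N,2N,\dots,N^{12}\}$. It has $N^{44}\ge2K$ elements, each of norm at most $R=2N^{12}\le K$. Distinct elements are at Frobenius distance at least $N\ge K^{1/44}$. The claim about $\Delta$ follows from $\det(I+B^TB)\ge1+\|B\|_F^2$.

Let $\varphi$ be the standard Gaussian density on $\R^2$. The component with coefficient $\beta$ has density
\[
\rho_\beta(x,y)=\frac{\varphi(x)}{(2\pi)^2}\int e^{-\ii v^Ty-\|v\|^2/2}\,e^{\ii x^T\beta v}\,dv .
\]
We approximate it in three steps. First, set it to zero outside $\{\|x\|\le N,\ \|y\|\le2RN\}$, which removes mass at most $2e^{-N^2/2}$. Second, restrict the integral to $\|v\|\le N$. Third, replace $e^{\ii x^T\beta v}$ by the first $T=10RN^2$ terms of its Taylor series, and take the real part. The Taylor remainder is at most $(RN^2)^T/T!\le e^{-T}$. The total error in $L^1$ is at most
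\[
2e^{-N^2/2}+2R^2N^2(e^{-N^2/2}+e^{-T})\le e^{-N}.
\]

The polynomial $(x^T\beta v)^j$ is a real combination of the $(j+1)^2$ monomials of degree $j$ in $x$ and degree $j$ in $v$. All the approximations therefore lie in one real subspace of $L^1$, of dimension at most $T^3=8000N^{42}$. Every equally weighted mixture of $K$ distinct elements of $\mathcal B$ is within $e^{-N}$ of the ball of radius $2$ in that subspace. This ball is covered by $(1+4e^N)^{T^3}=\exp\{O(N^{43})\}$ balls of radius $e^{-N}$.

There are at least $\binom{2K}K\ge2^K$ such mixtures, and $K\ge(N-1)^{44}/2$. For large $K$, two different mixtures are thus within $4e^{-N}$ in $L^1$, and so within $2e^{-N}$ in total variation. Since $N>2$, no estimate is accurate to $1$ for both. An estimator as in the theorem therefore distinguishes them, and its sample size $n$ satisfies $2ne^{-N}\ge1/3$. \qed

\subsection{Proof of Corollary~\ref{cor:sparse}}

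Let $\beta_{k,l}$ be column $l$ of $\beta_k$, and let $S_l=\sum_k\omega_k\beta_{k,l}\beta_{k,l}^T$. Its entrywise $\ell_1$ norm is at most $sM_1^2$. By Gaussian moment identities,
\[
H_l:=\tfrac12\,\mathrm{cov}(XX^T,Y_l^2)=\Sigma S_l\Sigma .
\]
Let $0<\gamma<1$. Apply the median-of-means estimator to each moment involved. With $O\{(M_1/\gamma)^C\log(2pq)\}$ observations, this gives $\hat\Sigma$ and $\hat H_l$ whose entries all have error at most $\gamma$, with probability at least $0.99$.

Put $\gamma'=4sM_1^3\gamma$. Then $\|\hat\Sigma S_l\hat\Sigma-\hat H_l\|_{\max}\le\gamma'$. By solving a convex program to tolerance $\gamma'$, we find in polynomial time a matrix $\hat S_l$ with $\ell_1$ norm at most $sM_1^2$ and $\|\hat\Sigma\hat S_l\hat\Sigma-\hat H_l\|_{\max}\le2\gamma'$. It follows that $\|\Sigma(\hat S_l-S_l)\Sigma\|_{\max}\le3\gamma'$, and hence
\[
M_1^{-2}\|\hat S_l-S_l\|_F^2\le\tr\{(\hat S_l-S_l)^T\Sigma(\hat S_l-S_l)\Sigma\}\le6sM_1^2\gamma' .
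\]

Put $\gamma''=(6sM_1^4\gamma')^{1/2}$, and keep position $(j,l)$ if $(\hat S_l)_{jj}>\gamma''$. Only positions in the true support are kept. Let $\tilde\beta_k$ be $\beta_k$ with all other entries set to zero. Then
\[
\|\tilde\beta_k-\beta_k\|_F\le\epsilon:=(2s\gamma''/\omega_0)^{1/2}.
\]
Retain the predictors and responses that occur in a kept position. There are at most $s$ of each. By Pinsker's inequality, their law is within total variation distance $\sqrt{M_1}\,\epsilon$ of model \eqref{model} with the corresponding submatrices of the $\tilde\beta_k$. That model satisfies (C2) with $R=M_1^{3/2}$.

The function $B\mapsto\log\det(I+B^TB)$ is $1$-Lipschitz in nuclear norm. So $\Delta$ changes by at most $2\sqrt{sM_1}\,\epsilon$. The proof of Theorem~\ref{thm:coef} needs only $\Delta\ge4\log(9K)$ after whitening, and thus tolerates a loss of $0.1$ at this stage.

Apply that theorem to the retained variables with accuracy $\varepsilon/(2\sqrt{M_1})$, and fill the remaining entries of $\hat\beta_k$ with zeros. Its sample size $n_2$ is at most $\{sKM_1/(\omega_0\varepsilon)\}^C$ and does not depend on $\gamma$. Choose $\gamma$ so that $\epsilon\le\varepsilon/(100\,n_2\sqrt{sM_1})$, which makes $1/\gamma$ polynomial in the same quantities. Coupling the two samples costs at most $0.01$ in probability. The final error is at most $\varepsilon/2+\epsilon\le\varepsilon$. \qed

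\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P. K. and Steurer, D. (2024). Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.
\item Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.} 45, 77--120.
\item Cao, Y., Qi, H. and Wang, H. (2027). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
\item Chen, S., Li, J. and Song, Z. (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. \emph{STOC}.
\item Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. \emph{COLT}.
\item Diakonikolas, I. and Kane, D. M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. \emph{FOCS}. arXiv:2012.07774.
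\item Diakonikolas, I. and Kane, D. M. (2025). Implicit high-order moment tensor estimation and learning latent variable models. \emph{FOCS}. arXiv:2411.15669.
\item Golub, G. H. and Welsch, J. H. (1969). Calculation of Gauss quadrature rules. \emph{Math. Comp.} 23, 221--230.
\item Hua, Y. and Sarkar, T. K. (1990). Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. \emph{IEEE Trans. Acoust. Speech Signal Process.} 38, 814--824.
\item Kung, H. T. (1974). On computing reciprocals of power series. \emph{Numer. Math.} 22, 341--348.
\item Kwon, J. and Caramanis, C. (2020). EM converges for a mixture of many linear regressions. \emph{AISTATS}. arXiv:1905.12106.
\item Li, Y. and Liang, Y. (2018). Learning mixtures of linear regressions with nearly optimal complexity. \emph{COLT}. arXiv:1802.07895.
\item Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}.
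\item Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. \emph{FOCS}.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.
\item Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.
\item Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. \emph{FOCS}.
\item Tuan, D. N. and Hiep, D. Q. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
\item Wang, N., Zhang, X. and Mai, Q. (2023). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405.
\item Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: a unified framework and statistical guarantees. \emph{NeurIPS}.
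\item Zhang, L., Ma, R., Cai, T. T. and Li, H. (2020). Estimation, confidence intervals, and large-scale hypotheses testing for high-dimensional mixed linear regression. arXiv:2011.03598.
\end{description}

\end{document}
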